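# A Critical Quantile Level for High Dimensional Quantile Regression Tests with Heavy-Tailed Covariates

Claude

*Autonomous unpublished manuscript*

## Abstract

Score tests for high-dimensional quantile regression tolerate heavy-tailed errors, and simulations at the median and the quartiles suggest that they also tolerate heavy-tailed covariates. We ask at which quantile levels $\tau$ this is true. For independent symmetric covariates with tail index $\nu<4$, we find an explicit critical level $\tau_\nu$ and a sharp dimension threshold. Beyond the threshold, the sizes of the max-type test and the Cauchy combination test tend to zero if $\min(\tau,1-\tau)>\tau_\nu$, and to one if $\min(\tau,1-\tau)<\tau_\nu$. Covariates with the $t_2$ distribution in polynomial dimension lie exactly on the threshold. There the sum-type and max-type statistics remain asymptotically independent, but the Gumbel limit is shifted by a constant that changes sign at $\tau_2\approx0.171$. We also determine the levels at which the max-type test is safe without moment conditions, and give a closed-form correction that is safe at every level.

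## 1 Introduction

Testing whether a large group of covariates affects a conditional quantile is a basic problem in quantile regression (Koenker and Bassett, 1978). Score tests use the response only through the signs of the residuals, so they need no moment conditions on the errors.

In high dimensions, Tang et al. (2022) proposed a max-type score test. They proved a Gumbel limit for sub-Gaussian covariates when $\log p=o(n^{1/4}/\log^{3/4}n)$. Chen et al. (2024) proposed a sum-type test. Zhao, Liu and Zhuang (2025) showed that the two statistics are asymptotically independent for Gaussian covariates, and merged them by the Cauchy combination of Liu and Xie (2020). Zhao and Yuan (2026) developed a related rank-based procedure for heavy-tailed errors.

Unlike the errors, the covariates enter these statistics through their actual values. Zhao, Liu and Zhuang also simulate $t_2$ covariates, and their tables contain an unexplained pattern. The nominal 5% max-type test has size about 1% at the median and about 3% at the quartiles. Does this discrepancy persist in the limit? Does the size keep rising as $\tau$ moves into the tails?

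The answer to both questions is yes. With $p\asymp n$, the limiting size is 2.2% at the median, 3.0% at the quartiles and 40% at $\tau=0.1$. These values belong to a phase transition that we describe for every tail index below four. All our results allow $\log p$ to grow almost as fast as $n^{1/2}$.

The closest earlier work concerns self-normalized sums, since at the median the score of a symmetric covariate is essentially such a sum.

- For tail index below two, their logarithmic tails go back to Logan et al. (1973) and Shao (1997). Our Lemma A.4 adapts Shao's argument to unequal weights.
- Jing, Shao and Wang (2003) and Robinson and Wang (2005) bound the relative error of the normal approximation. Hu, Robinson and Wang (2007) treat finite populations and Gao, Shao and Shi (2022) treat general self-normalized sums, with errors controlled by third or higher moments.
- Pinelis (2012) proved an asymptotically Gaussian tail bound for all weighted Rademacher sums. Theorem 2.4(i) is an asymptotic counterpart for quantile scores.

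An error bound does not tell whether a test becomes conservative or liberal once the normal approximation fails. Our main technical result, Lemma A.3, gives the leading term of the logarithmic relative error, with its sign and constant, even when the variance is infinite. To our knowledge this expansion and the resulting critical level are new.

Section 2 states the results and the corrected test. Section 3 evaluates the limits numerically, and Section 4 concludes. The proofs are in the Appendix.

## 2 Method

Consider an i.i.d. sample from the model
$$Y_i=Z_i^\top\alpha_\tau+X_i^\top\beta_\tau+\varepsilon_i,\qquad i=1,\dots,n,$$
where $Z_i\in\mathbb R^q$ contains an intercept, $X_i\in\mathbb R^p$, and $\tau\in(0,1)$ is fixed. We work under $H_0:\beta_\tau=0$ throughout.

Let $\hat\alpha_\tau$ be a $\tau$th regression quantile of $Y$ on $Z$. Put $\hat\psi_i=I(Y_i\le Z_i^\top\hat\alpha_\tau)-\tau$ and $\sigma^2=\tau(1-\tau)$. Let $P_Z$ be the projection onto the columns of $\mathbf Z$. Let $w_j=(w_{ij})_{i\le n}$ be the $j$th column of $(I_n-P_Z)\mathbf X$ scaled to unit length, with $0/0=0$. The two statistics are
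$$T_{\rm MAX}=\max_{j\le p}S_j^2,\quad S_j=\frac{w_j^\top\hat\psi}{\sigma},\qquad T_{\rm SUM}=\frac{\sum_{i\ne l}X_i^\top X_l\,\hat\psi_i\hat\psi_l}{\sigma^2\{2\sum_{i\ne l}(X_i^\top X_l)^2\}^{1/2}}.$$
The sum is studentized because the covariance matrix of $X_i$ need not exist.

Write $c_p=2\log p-\log\log p$ and $G(y)=\exp(-\pi^{-1/2}e^{-y/2})$. The $p$-values are $p_{\max}=1-G(T_{\rm MAX}-c_p)$ and $p_{\rm sum}=1-\Phi(T_{\rm SUM})$. At nominal level $\alpha$, the max-type test rejects when $p_{\max}<\alpha$. The Cauchy combination test rejects when
$$T_{\rm CC}=\tfrac12\{\cot(\pi p_{\rm sum})+\cot(\pi p_{\max})\}>\cot(\pi\alpha).$$
The factor $1/2$ makes $T_{\rm CC}$ standard Cauchy for independent uniform $p$-values.

We use the following assumptions.

- **(A1)** The dimension $q$ is fixed, and $\varepsilon_i$ has a density given $Z_i$.
- **(A2)** $X_i=\Gamma^\top Z_i+\xi_i$, where the vectors $\xi_i=(\xi_{ij})_{j\le p}$ are i.i.d. and independent of $(\mathbf Z,\varepsilon)$.
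- **(A3)** $p\to\infty$, and $H_n(\log p)^2\to0$ in probability, where $H_n=\max_i(P_Z)_{ii}$.
- **(A4)** The $\xi_{ij}$ are independent copies of a fixed symmetric variable $\xi$. Its tail $\bar F(x)=P(|\xi|>x)$ is regularly varying with index $-\nu$, where $0<\nu<4$.

Condition (A2) includes the jointly Gaussian model of Zhao, Liu and Zhuang. It places no restriction on the law of $\xi_i$, which may change with $n$. Since $H_n\ge1/n$, condition (A3) implies $\log p=o(\sqrt n)$. For Gaussian nuisance covariates it holds whenever $\log p=o(\sqrt{n/\log n})$. Condition (A4) covers the $t_\nu$ distributions and is used only for exact limits.

Let $\eta=(B-\tau)/\sigma$, where $B$ is Bernoulli$(\tau)$, and define
$$\Lambda(u)=\log Ee^{u\eta},\qquad g(u)=e^{\Lambda(u)-u^2/2},\qquad h(u)=\frac{g(u)+g(-u)}2=e^{-u^2/2}E\cosh(u\eta).$$
The transition is governed by
$$J_\nu(\tau)=\nu\int_0^\infty\{h(u)-1\}\,u^{-1-\nu}\,du.$$
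The integral converges because $h$ is bounded and $h(u)=1+O(u^4)$. It is unchanged when $\tau$ is replaced by $1-\tau$. Let $\tau^*=(3-\sqrt3)/6\approx0.211$, the smaller root of $\tau(1-\tau)=1/6$.

**Proposition 2.1.** *For $0<\nu<4$, the function $J_\nu$ is strictly decreasing on $(0,1/2]$ and has a unique zero $\tau_\nu$ there. The map $\nu\mapsto\tau_\nu$ is an increasing bijection from $(0,4)$ onto $(0,\tau^*)$.*

For $\nu\ge2$, define $b_n$ and $\lambda_n$ by
$$nE\min(\xi^2/b_n^2,1)=2\log p,\qquad \lambda_n=n\bar F(b_n).$$
Thus $\lambda_n$ is the expected number of entries in a column that exceed $b_n$ in absolute value. For $\nu<2$, define
$$K(s)=\nu\int_0^\infty\{e^{-u^2/2}E\cosh(su\eta)-1\}\,u^{-1-\nu}\,du.$$
On $[0,\infty)$, this function increases from a negative value to infinity. Let $s_*$ be its positive zero. Since $K(1)=J_\nu(\tau)$, we have $s_*>1$ exactly when $J_\nu(\tau)<0$.

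**Theorem 2.2.** *Assume (A1)–(A4).*

*(i) If $\nu\ge2$ and $\lambda_n\to\lambda\in[0,\infty)$, then*
$$P(T_{\rm MAX}-c_p\le y)\to G\{y-2\lambda J_\nu(\tau)\}=G(y)^\rho,\qquad \rho=e^{\lambda J_\nu(\tau)}.$$

*(ii) If $\nu\ge2$ and $\lambda_n\to\infty$, then $(T_{\rm MAX}-c_p)/\lambda_n\to2J_\nu(\tau)$ in probability.*

*(iii) If $\nu<2$, then $T_{\rm MAX}/(2\log p)\to s_*^{-2}$ in probability.*

*In case (i), the size of the max-type test tends to $1-(1-\alpha)^\rho$. In cases (ii) and (iii), it tends to zero if $\min(\tau,1-\tau)>\tau_\nu$, and to one if $\min(\tau,1-\tau)<\tau_\nu$.*

Away from the two critical levels, the usual Gumbel limit therefore holds if and only if $\nu\ge2$ and $\lambda_n\to0$. For $t_\nu$ covariates with $2<\nu<4$, we have $\lambda_n\asymp n(\log p/n)^{\nu/2}$. The dimension threshold is then $\log p\asymp n^{1-2/\nu}$.

For $t_2$ covariates, $\bar F(b)\sim b^{-2}$ and $E\min(\xi^2,b^2)\sim2\log b$. Hence
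$$\frac{\log p}{\log n}\to\gamma\quad\text{implies}\quad\lambda_n\to2\gamma.\tag{2.1}$$
Every polynomial growth rate of $p$ lies on the threshold. The next result shows that the combination test inherits the distortion.

**Theorem 2.3.** *Assume (A1)–(A4) with $\Gamma=0$. In case (i) of Theorem 2.2,*
$$P(T_{\rm SUM}\le z,\ T_{\rm MAX}-c_p\le y)\to\Phi(z)G(y)^\rho,$$
*and the size of the Cauchy combination test tends to*
$$\int_0^1\Big[\frac12-\frac1\pi\arctan\{2\cot(\pi\alpha)+\cot(\pi v)\}\Big]\rho v^{\rho-1}\,dv.\tag{2.2}$$
*This limit is strictly increasing in $\rho$ and equals $\alpha$ at $\rho=1$. In cases (ii) and (iii), the size tends to zero if $\min(\tau,1-\tau)>\tau_\nu$, and to one if $\min(\tau,1-\tau)<\tau_\nu$.*

In practice the covariate distribution is unknown. We now drop (A4) and ask which quantile levels are always safe.

**Theorem 2.4.** *Assume (A1)–(A3).*

*(i) Suppose that $\tau=1/2$, or that $\tau\in[\tau^*,1-\tau^*]$ and each $\xi_{ij}$ is symmetric about zero. Then the size of the max-type test is at most $-\log(1-\alpha)+o(1)$. It is at most $\alpha+o(1)$ if the coordinates of $\xi_i$ are independent.*

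*(ii) Let $p=p_n$ be any sequence allowed by (A3). If $\tau\ne1/2$, there are designs with i.i.d. entries in $\{0,1\}$ for which the size tends to one. If $\tau\notin[\tau^*,1-\tau^*]$, there are such designs with i.i.d. symmetric entries in $\{0,\pm1\}$.*

The first bound in (i) is 5.13% at $\alpha=5\%$. It needs no moments and allows any dependence among the covariates. The laws in (ii) depend on $n$ and describe rare indicator variables.

Finally, we correct the test at the remaining levels. With $t=\sqrt{2\log p}$, define
$$\tilde S_j^\pm=\pm S_j-\frac1t\Big[\sum_i\log g(\pm tw_{ij})+2(\log t)\,I\Big(t^3\sum_iw_{ij}^4>1\Big)\Big],\qquad \tilde T_{\rm MAX}=\max_{j,\pm}(\tilde S_j^\pm)_+^2.$$
The first term in brackets replaces the Gaussian cumulant generating function by that of independent quantile scores. This idea comes from saddlepoint calibration (Robinson, 1982; Dey et al., 2017; Niu et al., 2024). Here the tilt is fixed at $t$, and the second term protects against columns dominated by a few entries.

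**Theorem 2.5.** *Assume (A1)–(A3), and use $\tilde T_{\rm MAX}$ in place of $T_{\rm MAX}$.*

*(i) The size bounds of Theorem 2.4(i) hold for every $\tau\in(0,1)$, without symmetry.*

*(ii) If (A4) holds with $\nu\ge2$ and $\lambda_n=O(1)$, then $P(\tilde T_{\rm MAX}-c_p\le y)\to G(y)$. If also $\Gamma=0$, then $\tilde T_{\rm MAX}$ and $T_{\rm SUM}$ are asymptotically independent, and their Cauchy combination has limiting size $\alpha$.*

## 3 Numerical illustration

Let $m_k=E\eta^{2k}$. Expanding the hyperbolic cosine gives
$$J_\nu(\tau)=2^{-\nu/2}\Big\{\nu\sum_{k\ge2}\frac{2^{k-1}\,\Gamma(k-\nu/2)}{(2k)!}\,m_k-\Gamma(2-\nu/2)\Big\},$$
where $\Gamma(\cdot)$ is the gamma function. This series yields $\tau_1\approx0.139$, $\tau_2\approx0.171$ and $\tau_3\approx0.194$. Table 1 combines it with (2.1). No new simulations were run.

**Table 1.** Limiting size of the nominal 5% max-type test for $t_2$ covariates with $p\asymp n$.

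| $\tau$ | 0.50 | 0.25 | 0.20 | $\tau_2$ | 0.15 | 0.10 |
|---|---|---|---|---|---|---|
| $J_2(\tau)$ | −0.411 | −0.258 | −0.131 | 0 | 0.151 | 1.156 |
| $\rho$ | 0.44 | 0.60 | 0.77 | 1 | 1.35 | 10.1 |
| Size (%) | 2.2 | 3.0 | 3.9 | 5.0 | 6.7 | 40 |

For independent $t_2$ covariates, Zhao, Liu and Zhuang report sizes of at most 1.10% at the median, and between 2.05% and 3.40% at the quartiles. The theory reproduces the sign of the error and its ordering in $\tau$. Close numerical agreement should not be expected: their sample sizes are at most 150, and their nuisance covariates are also $t_2$, which (A3) does not cover. All three levels that they simulate lie in the safe interval $[\tau^*,1-\tau^*]$.

## 4 Conclusion

Whether the max-type test and the Cauchy combination tolerate heavy-tailed covariates depends on the quantile level. Conservative behaviour at the median and the quartiles is compatible with a limiting size of one at the deciles. The boundary between the two outcomes is the zero of $J_\nu$, and a closed-form correction restores size control.

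We have not determined the limiting size at $\tau=\tau_\nu$ beyond the dimension threshold, or the exact limits for dependent heavy-tailed covariates. The power and finite-sample accuracy of the corrected test also remain to be studied.

## Appendix

Write $\bar\Phi=1-\Phi$ and $t=\sqrt{2\log p}$. The positive constants $c$ and $C$ may change from line to line. We repeatedly use
$$2p\,\bar\Phi\{\sqrt{c_p+y}+o(1/t)\}\to-\log G(y).\tag{A.1}$$

By (A1), at most $q$ residuals vanish, almost surely. The subgradient condition for $\hat\alpha_\tau$ gives $\mathbf Z^\top\hat\psi=\mathbf Z^\top r$ for some $r\in[0,1]^n$ supported on the vanishing residuals. Its intercept coordinate shows that the number $k$ of nonpositive residuals satisfies $0\le k-n\tau\le q$.

We condition on $(\mathbf Z,\varepsilon)$ throughout. By (A2), (A3) and bounded convergence, we may treat $\mathbf Z$ and $\hat\psi$ as deterministic sequences with these properties and with $H_nt^4\to0$. In particular, $t^4=o(n)$.

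Let $B_1,\dots,B_n$ be i.i.d. Bernoulli$(\tau)$, and put $\eta_i=(B_i-\tau)/\sigma$ and $N=\sum B_i$. Write $P_k$ for their law given $N=k$. Under $P_k$, the vector $(\eta_i)$ is a uniform rearrangement of $\hat\psi/\sigma$.

### Proof of Proposition 2.1

For $\tau\le1/2$, put $e^{2\theta}=(1-\tau)/\tau$. Then $m_j=E\eta^{2j}=\cosh\{(2j-1)\theta\}/\cosh\theta$, so
$$m_0=m_1=1,\qquad m_{j+1}=\chi m_j-m_{j-1},\qquad \chi=\sigma^{-2}-2.$$
For $j\ge2$, $m_j$ increases strictly to infinity with $\theta$. Hence $J_\nu$ is continuous, strictly decreasing on $(0,1/2]$, and tends to infinity as $\tau\to0$.

Suppose $\sigma^2\ge1/6$, so that $\chi\le4$. Then $m_2\le3$ and $m_{j+1}<4m_j$. Thus $m_j\le(2j-1)!!$, strictly for $j\ge3$, and $h(u)<1$ for $u\ne0$. This proves that $\tau_\nu$ exists and lies in $(0,\tau^*)$. Since $u^{-2}\log h(u)\to-1/2$ at infinity, we also obtain, for each $\delta>0$,
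$$\log h(u)\le-c_\delta u^2I(|u|>\delta)\qquad\text{when }\sigma^2\ge1/6.\tag{A.2}$$

Now fix $\tau<\tau^*$, so that $\chi>4$. For $j\ge1$, the ratio $m_{j+1}/m_j$ lies in $[\chi-1,\chi)$. Hence $m_{j+1}/m_j-(2j+1)$ is decreasing in $j$ and positive at $j=1$. It follows that $m_j/(2j-1)!!$ first rises from one and then falls to zero. It therefore exceeds one exactly on a range $2\le j\le j_0$.

Term by term, $u^{-2j_0-1}\{E\cosh(u\eta)-e^{u^2/2}\}$ is then decreasing on $(0,\infty)$. So $h-1$ is positive before some point $u_0$ and negative after it. Consequently
$$\int_0^\infty\{h(u)-1\}(u/u_0)^{-\nu}\,\frac{du}u$$
is strictly increasing in $\nu$. It tends to $-\infty$ as $\nu\downarrow0$, since $h(\infty)=0$, and to $+\infty$ as $\nu\uparrow4$, since $m_2>3$. Thus $J_\nu(\tau)$ changes sign exactly once in $\nu$, from negative to positive. This proves the last assertion. ∎

### Tail probabilities of one score

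**Lemma A.1 (Removing the projection).** *Fix $j$. Let $a$ be the column $(\xi_{ij})_{i\le n}$, centered and then scaled to unit length. If $\xi_{ij}$ is symmetric, the centering may be omitted. Put $S^\circ=a^\top\hat\psi/\sigma$ and $d=P_Za$. With probability $1-O(p^{-2})$, uniformly over the law of the column,*
$$\|d\|^2=O(H_nt^2),\qquad\|d\|_\infty=O(H_nt),$$
$$w_j=\{1+O(H_nt^2)\}(a-d),\qquad S_j=\{1+O(H_nt^2)\}\{S^\circ+O(H_nt)\}.$$

*Proof.* Let $e$ be a unit vector in the column space of $\mathbf Z$, so that $\|e\|_\infty^2\le H_n$. We claim that $E\exp(\theta e^\top a)\le\exp(\theta^2H_n)$ for all real $\theta$. In the uncentered symmetric case, this follows from Hoeffding's lemma given the $|a_i|$.

In the centered case, condition on the multiset of entries of $a$. Then $e^\top a$ has the law of $\sum a_i(e_{\pi(i)}-\bar e)$ for a uniform permutation $\pi$. Separate the positive and negative $a_i$ by the Cauchy–Schwarz inequality. Permutation distributions are negatively associated (Joag-Dev and Proschan, 1983), so within each group the moment generating function is at most the product of the marginal ones. Hoeffding's lemma now gives the claim.

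It follows that $P(|e^\top a|>2t\sqrt{H_n})\le2p^{-2}$. Applying this to an orthonormal basis bounds $\|d\|$, and $\|d\|_\infty\le\sqrt{H_n}\|d\|$. Finally, $w_j=(a-d)/\sqrt{1-\|d\|^2}$ and $|d^\top\hat\psi|=|d^\top r|\le q\|d\|_\infty$. ∎

For $x\asymp t$, the lemma gives
$$P\{|S^\circ|>x+o(1/t)\}-O(p^{-2})\le P(|S_j|>x)\le P\{|S^\circ|>x-o(1/t)\}+O(p^{-2}).\tag{A.3}$$
By exchangeability, we may represent $S^\circ$ as $\sum a_i\eta_i$, with $(\eta_i)\sim P_k$ independent of $a$. This preserves its joint law with all symmetric functions of $a$. A column with $a=0$ produces no exceedance.

The next proof combines exponential tilting, the conditioning device of Erdős and Rényi (1959), and the smoothing method of Stone (1965). The lemma is stated for arbitrary sequences, so it holds uniformly whenever its hypotheses do.

**Lemma A.2 (Tails given the column).** *Let $x\to\infty$ with $x^4=o(n)$. Let $u\in\mathbb R^n$ be deterministic with $\|u\|^2\sim x^2$. Put $A=\sum u_i\eta_i$ and $\mu=\sum u_i\Lambda'(u_i)$, and let $m=m_n$ be any real sequence.*

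*(a) We have $P_k(A>m)\le C\exp\{\sum\Lambda(u_i)-m\}$.*

*(b) If $\sum u_i=o(\sqrt n)$, and $\sum u_i^2I(|u_i|>\delta)=o(x^2)$ for every $\delta>0$, then*
$$P_k(A>m)=\frac{\exp\{\sum\Lambda(u_i)-m\}}{x\sqrt{2\pi}}\Big[\exp\Big\{-\frac{(m-\mu)^2}{2x^2}\Big\}+o(1)\Big].$$

*Proof.* Tilt the i.i.d. law of the $B_i$ by $e^A$, and call the result $\tilde P$. The $B_i$ remain independent, with log-odds shifted by $u_i/\sigma$. With $f(v)=e^{-v}I(v>0)$,
$$P_k(A>m)=e^{\sum\Lambda(u_i)-m}\,\frac{\tilde E\{f(A-m);N=k\}}{P(N=k)},\qquad P(N=k)\sim\frac1{\sigma\sqrt{2\pi n}}.\tag{A.4}$$
For $|u_i|\le1$ and $|z|\le\pi+1$, we have
$$|\tilde Ee^{\mathrm izB_i}|\le e^{-cz^2}.\tag{A.5}$$
At least $n/2$ indices satisfy $|u_i|\le1$. Fourier inversion therefore gives $\tilde P(N=k)\le Cn^{-1/2}$, which proves (a).

For (b), put
$$\phi_n(s,\omega)=\tilde E\exp\Big\{\mathrm is\frac{A-\mu}x+\mathrm i\omega\frac{N-k}{\sigma\sqrt n}\Big\}.$$
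The function $\Lambda''$ is bounded and Lipschitz, with $\Lambda''(0)=1$. Under $\tilde P$, therefore, $A$ has mean $\mu$ and variance $\sim x^2$, and $N$ has variance $\sim n\sigma^2$. Both $\tilde EN-k$ and the covariance of $A$ and $N$ equal $\sigma\sum u_i+O(x^2)=o(\sqrt n)$. Since $\max|u_i|=o(x)$, the Lindeberg theorem gives $\phi_n(s,\omega)\to e^{-(s^2+\omega^2)/2}$.

Fix $M>0$, and let $\delta=\min(1,\sigma/M)$ and $\mathcal I=\{i:|u_i|\le\delta\}$. Then
$$|\mathcal I|\sim n,\qquad\sum_{\mathcal I}u_i^2\sim x^2,\qquad\Big|\sum_{\mathcal I}u_i\Big|\le\Big|\sum u_i\Big|+\|u\|^2/\delta=o(\sqrt n).$$
Apply (A.5) on $\mathcal I$ with $z=su_i/(\sigma x)+\omega/(\sigma\sqrt n)$. This gives $|\phi_n(s,\omega)|\le e^{-c(s^2+\omega^2)}$ for $|s|\le Mx$ and $|\omega|\le\pi\sigma\sqrt n$.

Consider the measure $\varrho_n=\tilde P(A-\mu\in\cdot\,,N=k)/P(N=k)$. Its Fourier transform satisfies
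$$\hat\varrho_n(s/x)=\frac{1+o(1)}{\sqrt{2\pi}}\int_{|\omega|\le\pi\sigma\sqrt n}\phi_n(s,\omega)\,d\omega.$$
By dominated convergence, $\int_{|s|\le Mx}|\hat\varrho_n(s/x)-e^{-s^2/2}|\,ds\to0$. Let $f_0$ be continuous and integrable with compactly supported Fourier transform. Inversion gives, uniformly in $z$,
$$x\sqrt{2\pi}\int f_0(v-z)\,\varrho_n(dv)=e^{-z^2/(2x^2)}\int f_0+o(1).$$
The function $f$ has majorants and minorants of this type with integrals arbitrarily close to $\int f=1$ (Graham and Vaaler, 1981). The display thus holds for $f$. Taking $z=m-\mu$ in (A.4) proves (b). ∎

Under (A4), Karamata's theorem (Bingham et al., 1987, Sections 1.5–1.6) gives
$$\frac{Ef(\xi/b)}{\bar F(b)}\to\nu\int_0^\infty f(u)u^{-1-\nu}\,du\qquad(b\to\infty)\tag{A.6}$$
for bounded, even, piecewise continuous $f$ with $f(u)=O(u^4)$ at zero. When $\nu<2$, $f(u)=O(u^2)$ suffices. When $\nu\ge2$, the function $\ell(b)=E\min(\xi^2,b^2)$ is slowly varying and $b^2\bar F(b)=o(\ell(b))$. In that case $\lambda_n=o(t^2)$.

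In the next two lemmas, $a$ is uncentered. For a scale $b$, we write
$$u_i=\xi_{ij}/b,\qquad Q=\sum u_i^2,\qquad A=\sum u_i\eta_i,\qquad\mu=\sum u_i\Lambda'(u_i).$$
Then $\{S^\circ>x\}=\{A>x\sqrt Q\}$.

**Lemma A.3 (Relative error for $2\le\nu<4$).** *Under (A4) with $\nu\ge2$, for every sequence $x\sim t$,*
$$\log\frac{P(S^\circ>x)}{\bar\Phi(x)}=\lambda_n\{J_\nu(\tau)+o(1)\}+o(1).$$

*Proof.* **1. Tilting the covariates.** Let $b\asymp b_n$ and $\bar h=Eh(u_1)=Eg(u_1)$. Under $P^*$, let the $u_i$ be i.i.d. with density $g/\bar h$ relative to their original law. By (A.6), $\bar h=1+O(\lambda_n/n)$. Symmetry and (A.6) also give
$$\bar Q:=E^*Q=\frac{nE\{u_1^2h(u_1)\}}{\bar h}=\frac{n\ell(b)}{b^2}+O(\lambda_n),\qquad E^*(\mu-Q)=\frac{nE\{u_1h'(u_1)\}}{\bar h}=O(\lambda_n).$$
Since $|\Lambda'(u)|\le C|u|$ and $g(u)-g(-u)=O(|u|^3)$, we obtain in the same way
$$\operatorname{Var}^*Q+\operatorname{Var}^*\mu=O(\lambda_n),\qquad E^*\sum u_i=O(\lambda_n),\qquad\operatorname{Var}^*\sum u_i=O(x^2).\tag{A.7}$$

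The ratio $E^*\mu/\sqrt{\bar Q}$ is continuous in $b$, and it is asymptotic to $x/c$ at $b=cb_n$. We can thus choose $b\sim b_n$ with $E^*\mu=x\sqrt{\bar Q}$. For this choice,
$$\bar Q=x^2+O(\lambda_n),\qquad x\sqrt Q-\mu=O_{P^*}(\sqrt{\lambda_n})=o_{P^*}(x),\qquad\bar h^{\,n}=e^{\lambda_n\{J_\nu(\tau)+o(1)\}}.\tag{A.8}$$

**2. Removing atypical columns.** Fix $\epsilon\in(0,1/2)$. Let $Q_\epsilon$ and $A_\epsilon$ be the sums $Q$ and $A$ restricted to $|u_i|\le\epsilon$, and let $R=\#\{i:|u_i|>\epsilon\}$. Define
$$\mathcal E_\epsilon=\Big\{(1-\epsilon)x^2\le Q_\epsilon\le Q\le(1+\epsilon)x^2,\quad\Big|\sum u_i\Big|\le2x\sqrt Q\Big\}.$$
We have $E^*(Q-Q_\epsilon)=O(\lambda_n)=o(x^2)$. Together with (A.7), this shows that $P^*(\mathcal E_\epsilon)\to1$.

Under the original law, (A.6) and $\sum\eta_i^2=n+O(1)$ give, for each fixed $\theta>0$,
$$\log Ee^{-\theta Q_\epsilon}\le-\theta x^2+o(x^2),\qquad\log Ee^{\theta R}=o(x^2),\qquad\log Ee^{A_\epsilon}\le x^2/2+o(x^2).$$
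For any fixed $\delta>0$, the events $Q_\epsilon<(1-\epsilon)x^2$ and $R>\delta^2x^2$ therefore have probability $O(e^{-2x^2})$. Hoeffding's inequality gives the same bound for $|\sum u_i|>2x\sqrt Q$.

On the remaining part of $\{S^\circ>x\}\cap\mathcal E_\epsilon^c$, we have $Q>(1+\epsilon)x^2$ and $R\le\delta^2x^2$. For small $\delta$, the Cauchy–Schwarz inequality then gives
$$A_\epsilon\ge x\sqrt Q-C\sqrt{RQ}\ge(1+\epsilon/3)x^2.$$
This event has probability at most $\exp\{-x^2/2-\epsilon x^2/3+o(x^2)\}$. Since $\lambda_n=o(x^2)$, a diagonal argument yields $\epsilon_n\to0$ such that $\mathcal E=\mathcal E_{\epsilon_n}$ satisfies
$$P^*(\mathcal E)\to1,\qquad P(S^\circ>x,\ \mathcal E^c)=o\{\bar\Phi(x)\bar h^{\,n}\}.\tag{A.9}$$

**3. The main term.** On $\mathcal E$, Lemma A.2(b) applies uniformly with $m=x\sqrt Q$. Moreover,
$$\sum\Lambda(u_i)-x\sqrt Q=\sum\log g(u_i)-\frac{x^2}2+\frac{(\sqrt Q-x)^2}2.$$
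Therefore
$$\frac{P(S^\circ>x,\ \mathcal E)}{\bar\Phi(x)\bar h^{\,n}}=E^*\Big[e^{(\sqrt Q-x)^2/2}\big\{e^{-(x\sqrt Q-\mu)^2/(2x^2)}+o(1)\big\};\ \mathcal E\Big].\tag{A.10}$$
The factor in braces is nonnegative and at most $1+o(1)$. By (A.8), it tends to one in $P^*$-probability. So (A.10) is at least $1-o(1)$.

For the upper bound, note that $(\sqrt Q-x)^2\le\epsilon_n|Q-x^2|$ on $\mathcal E$. Use $e^{\pm u^2/4}\le1\pm u^2/4+u^4e^{u^2/4}$, and apply (A.6) to the bounded function $u^4e^{u^2/4}h(u)$. This gives $E^*e^{\pm(Q-\bar Q)/4}\le e^{C\lambda_n}$. By (A.8) and Jensen's inequality,
$$E^*e^{\epsilon_n|Q-x^2|/2}\le\big(E^*e^{|Q-x^2|/4}\big)^{2\epsilon_n}\le(2e^{C\lambda_n})^{2\epsilon_n}=e^{o(1+\lambda_n)}.$$
Combining (A.8)–(A.10) proves the lemma. ∎

**Lemma A.4 (Logarithmic tails for $\nu<2$).** *Under (A4) with $\nu<2$, for every sequence $x\asymp t$, we have $\log P(S^\circ>x)\sim-s_*^2x^2/2$.*

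*Proof.* Choose $b$ with $n\bar F(b)\sim x^2$. Condition on $(\eta_i)$, and use (A.6) and $k/n\to\tau$. For $s\in\mathbb R$ and $r>0$, this gives
$$x^{-2}\log Ee^{sA-rQ/2}\to r^{\nu/2}K(s/\sqrt r).\tag{A.11}$$
The limit vanishes when $s=s_*\sqrt r$.

For the lower bound, tilt by $e^{sA-rQ/2}$ with $s=s_*\sqrt r$. The limit in (A.11) is differentiable. By Chernoff's inequality, $(A,Q)/x^2$ therefore converges in tilted probability to
$$(a_0,q_0)=\big(r^{(\nu-1)/2}K'(s_*),\ r^{\nu/2-1}s_*K'(s_*)\big).$$
Choose $r$ with $a_0^2/q_0=1+\epsilon$. Then $\{A>x\sqrt Q\}$ has tilted probability tending to one, and $sa_0-rq_0/2=(1+\epsilon)s_*^2/2$. Undoing the tilt gives $\log P(S^\circ>x)\ge-(1+\epsilon)s_*^2x^2/2+o(x^2)$.

For the upper bound, fix $M>s_*^2/2$ and split according to $Q/x^2$.

*Small values.* Taking $s=0$ and $r=1/\delta$ in (A.11) gives
$$x^{-2}\log P(Q\le\delta x^2)\le1/2+\delta^{-\nu/2}K(0)+o(1).$$
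This is below $-M$ for small $\delta$.

*Large values.* Let $R=\#\{i:|u_i|>L\}$, and let $A_L$ be the sum $A$ restricted to $|u_i|\le L$. Choose $c$ so that $R\le cx^2$ implies $|A-A_L|\le x\sqrt Q/2$. Since $R$ is binomial with mean $\sim L^{-\nu}x^2$, we can fix $L$ with $P(R>cx^2)\le e^{-Mx^2}$. If $R\le cx^2$, $Q>x^2/\delta$ and $A>x\sqrt Q$, then $A_L\ge x^2/(2\sqrt\delta)$. By (A.6), $\log Ee^{A_L}\le C_Lx^2$. For small $\delta$, this event also has probability at most $e^{-Mx^2}$.

*Intermediate values.* Cover $[\delta,1/\delta]$ by finitely many intervals $[v,(1+\epsilon)v]$. On each, take $r=s_*^2/v$ and $s=s_*\sqrt r$. If $Q/x^2$ lies in the interval and $A>x\sqrt Q$, then $sA-rQ/2\ge(1-\epsilon)s_*^2x^2/2$. By (A.11), the probability of this is at most $\exp\{-(1-\epsilon)s_*^2x^2/2+o(x^2)\}$.

Letting $\epsilon\to0$ finishes the proof. ∎

### Proof of Theorem 2.2

Given $(\mathbf Z,\varepsilon)$, the $S_j$ are i.i.d., so $P(T_{\rm MAX}\le x^2)=\{1-P(|S_1|>x)\}^p$. Also, $S^\circ$ is symmetric.

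In case (i), take $x^2=c_p+y$. By (A.1), (A.3) and Lemma A.3, $pP(|S_1|>x)\to-\rho\log G(y)$.

In case (ii), take $x^2=c_p+2\lambda_n\{J_\nu(\tau)\pm\epsilon\}$, which is asymptotic to $t^2$. Then $pP(|S_1|>x)=\exp\{\mp\epsilon\lambda_n+o(\lambda_n)\}+o(1)$. This tends to zero for the upper sign and to infinity for the lower sign.

In case (iii), take $x^2=(1\pm\epsilon)s_*^{-2}t^2$. Lemma A.4 gives $pP(|S_1|>x)=p^{\mp\epsilon+o(1)}+o(1)$.

The statements about size now follow from Proposition 2.1. ∎

### The sum-type statistic

Put $\zeta_{ij}=\xi_{ij}^2$, $v_j=\sum_{i\ne l}\zeta_{ij}\zeta_{lj}$ and $V=\sum_jv_j$. We use the classical principle that a sum with no dominant term is asymptotically independent of its extremes (Chow and Teugels, 1978).

**Lemma A.5 (No dominant column).** *Under (A4) with $\nu\ge2$, we have $\max_jv_j/V\to0$ in probability.*

*Proof.* Let $\zeta=\xi^2$ and $L(s)=E\min(\zeta,s)$. Then $L$ is slowly varying and $sP(\zeta>s)=o(L(s))$. Integration gives $E\min(\zeta,s)^2=o(sL(s))$.

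Let $m=\lfloor n/2\rfloor$, and define $d$ by $mL(d)=d$. Let $R$ and $R'$ be the sums of $\zeta_{i1}$ over two disjoint sets of $m$ rows, and put $D=RR'$. Truncation at $d$ and Chebyshev's inequality give $R/d\to1$ in probability.

For $s\ge3d$ and large $n$, we have $mL(s)\le s/2$. Truncation at $s$ then gives $P(R>s)=o(mL(s)/s)$, uniformly in $s$. Applying $\min(z,s)\ge z-z^2/(4s)$ to the truncated sum gives $E\min(R,s)\ge mL(s)/2$. So there is a sequence $\delta_n\to0$ with
$$P(R>s)\le\delta_nE\min(R/s,1),\qquad s\ge3d.$$
For $s\ge9d^2$, split according to whether $R'\le s/(3d)$. This yields
$$P(D>s)\le\delta_n\{E\min(D/s,1)+E\min(3dR'/s,1)\}\le13\,\delta_nE\min(D/s,1).$$
The last step uses independence and $P(R\ge d/2)\ge1/2$.

Define $\Delta$ by $pE\min(D/\Delta,1)=1$. Since $D/d^2\to1$ in probability and $p\to\infty$, we have $\Delta/d^2\to\infty$. Thus $pP(D>\epsilon\Delta)\le13\delta_n/\epsilon\to0$ for each $\epsilon\in(0,1)$.

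Let $D_j$ be the copy of $D$ in column $j$. The sum $\sum_j\min(D_j/\Delta,1)$ has mean one and variance at most $\epsilon+pP(D>\epsilon\Delta)$. Hence $V\ge2\sum D_j\ge\{2+o_p(1)\}\Delta$.

Finally, choose the two sets of rows at random, which does not change the law of $D$. Given the column, $D\le v_1/2$, and $D$ has mean at least $v_1/5$ for $n\ge5$. So $D\ge v_1/10$ with conditional probability at least $1/5$. It follows that $pP(v_1>\epsilon\Delta)\le5pP(D>\epsilon\Delta/10)\to0$, and $\max_jv_j=o_p(\Delta)$. ∎

**Lemma A.6 (Factorization).** *Assume (A4) and $\Gamma=0$. Then $T_{\rm SUM}=O_p(1)$. Suppose also that $\nu\ge2$, and let $\mathcal D_j$ be events determined by the $j$th column, with $\sum_jP(\mathcal D_j)=O(1)$. Then*
$$P\Big(T_{\rm SUM}\le z,\ \bigcap_j\mathcal D_j^c\Big)=\Phi(z)P\Big(\bigcap_j\mathcal D_j^c\Big)+o(1).$$

*Proof.* In this proof $\eta_i=\hat\psi_i/\sigma$ is fixed. Write $T_{\rm SUM}=\sum_jU_j/(2\hat V)^{1/2}$, where
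$$U_j=\sum_{i\ne l}\xi_{ij}\xi_{lj}\eta_i\eta_l,\qquad\hat V=V+\sum_{j\ne j'}\sum_{i\ne l}\xi_{ij}\xi_{lj}\xi_{ij'}\xi_{lj'}.$$
Let $\mathcal H$ be generated by all the $|\xi_{ij}|$, and let $\mathcal H_0$ be generated by their multisets within each column. Averaging over signs and then over row permutations gives
$$E\{(\hat V-V)^2\mid\mathcal H_0\}\le\frac{4V^2}{n(n-1)}.$$
Thus $\hat V/V\to1$ in probability.

Given $\mathcal H$, the $U_j$ are independent and centered. Their variances are $2v_j'$, where $v_j'=\sum_{i\ne l}\zeta_{ij}\zeta_{lj}\eta_i^2\eta_l^2\asymp v_j$. This proves tightness.

Now let $\nu\ge2$ and $s^2=2\sum v_j'$. Given $\mathcal H_0$, the $v_j'$ are independent with means $\{1+O(1/n)\}v_j$. Lemma A.5 and Chebyshev's inequality give $s^2/(2V)\to1$ in probability. By Bonami's inequality, the fourth moment of a quadratic Rademacher chaos is at most 81 times its squared variance. Hence
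$$\kappa_n:=s^{-4}\sum_jE(U_j^4\mid\mathcal H)\le C\max_jv_j/V\to0$$
in probability. By Lyapunov's theorem, $E\{\exp(\mathrm i\theta\sum U_j/s)\mid\mathcal H\}\to e^{-\theta^2/2}$ in probability.

Let $\pi_j=P(\mathcal D_j\mid\mathcal H)$, so that $\sum\pi_j=O_p(1)$. Conditional independence, telescoping of products and Hölder's inequality give
$$\Big|\operatorname{Cov}\Big(e^{\mathrm i\theta\sum U_j/s},\prod_jI_{\mathcal D_j^c}\ \Big|\ \mathcal H\Big)\Big|\le\sum_j\big|\operatorname{Cov}(e^{\mathrm i\theta U_j/s},I_{\mathcal D_j}\mid\mathcal H)\big|\le2|\theta|\kappa_n^{1/4}\Big(\sum_j\pi_j\Big)^{3/4}.$$
The right side tends to zero in probability. Bounded convergence and the continuity theorem complete the proof. ∎

### Proof of Theorem 2.3

In case (i), apply Lemma A.6 with $\mathcal D_j=\{S_j^2>c_p+y\}$. This gives the joint limit. In that limit, $\cot(\pi p_{\rm sum})$ is standard Cauchy and is independent of $1-p_{\max}$, which has distribution function $v^\rho$. Conditioning on the latter gives (2.2). The bracket in (2.2) is strictly increasing in $v$, so the integral is strictly increasing in $\rho$. At $\rho=1$, the limit of $T_{\rm CC}$ is standard Cauchy.

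In cases (ii) and (iii), suppose $J_\nu(\tau)\ne0$. Then $T_{\rm MAX}-c_p$ diverges in probability with the sign of $J_\nu(\tau)$, and so does $\cot(\pi p_{\max})$. By Lemma A.6, $\cot(\pi p_{\rm sum})=O_p(1)$. Hence $T_{\rm CC}$ diverges with the same sign. ∎

### Proof of Theorem 2.4

Let $x=\sqrt{c_p+y}+o(1/t)$, where $G(y)=1-\alpha$.

(i) By (A.1) and (A.3), it suffices to show that $P(\pm S^\circ>x)\le\{1+o(1)\}\bar\Phi(x)$, uniformly over the law of the column. The union bound then gives the first assertion, and multiplying over independent columns gives the second. Put $u=\pm xa$ and $m=x^2$, so that
$$e^{\sum\Lambda(u_i)-m}=e^{-x^2/2}\prod g(u_i).$$

In the symmetric case, use the uncentered $a$ and fix any sequence of vectors $(|u_i|)$. The signs are independent and uniform, and averaging $\prod g(u_i)$ over them gives $\prod h(u_i)$. Every subsequence has a further subsequence on which one of the following holds.

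- For some $\delta,c>0$, $\sum u_i^2I(|u_i|>\delta)\ge cx^2$. Lemma A.2(a) and (A.2) then bound the probability by $Ce^{-x^2/2-cc_\delta x^2}=o(\bar\Phi(x))$.
- For every $\delta>0$, this sum is $o(x^2)$. The event $|\sum u_i|>2x^2$ has probability at most $2e^{-2x^2}$. On its complement, Lemma A.2(b) gives the bound $\{1+o(1)\}\bar\Phi(x)\prod g(u_i)$. Averaging over signs and using $h\le1$ gives the claim.

At $\tau=1/2$, use the centered $a$ and condition on it. Now $\sum u_i=0$ and $g=h$, so the same two cases apply without averaging over signs.

(ii) Let $\kappa_3=(1-2\tau)/\sigma$ and $\kappa_4=\sigma^{-2}-6$ be the third and fourth cumulants of $\eta$. Then $\log g(u)=\kappa_3u^3/6+\kappa_4u^4/24+O(|u|^5)$ near zero.

If $\tau\ne1/2$, let the entries be Bernoulli$(t^4/n)$. Use the centered $a$ and put $u=\operatorname{sgn}(\kappa_3)\,xa$. A column has $t^4\{1+o_p(1)\}$ ones, and $t^4=o(n)$. Hence
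$$\max|u_i|=o_p(1),\qquad\kappa_3\sum u_i^3=|\kappa_3|x+o_p(x),\qquad\sum u_i^4=O_p(1).$$

If $\tau\notin[\tau^*,1-\tau^*]$, then $\kappa_4>0$. Let the entries be $1$ or $-1$ with probability $t^3/(2n)$ each, and zero otherwise. Use the uncentered $a$ and put $u=xa$. Then
$$\max|u_i|=o_p(1),\qquad\sum u_i=O_p(x),\qquad\sum u_i^3=O_p(1),\qquad\sum u_i^4=x+o_p(x).$$

In both designs, $\sum\log g(u_i)\ge cx$ and $|\mu-x^2|\le Cx$ with probability tending to one. Lemma A.2(b) gives $P(|S^\circ|>x)/\bar\Phi(x)\to\infty$. By (A.3) and independence of the columns, the size tends to one. ∎

### Proof of Theorem 2.5

Let $x=\sqrt{c_p+y}$, so that $t(t-x)=O(\log t)$. Fix a column and a sign, and put $u=\pm ta$ and $f=\log g$. We have $|f'(v)|\le C\min(v^2,|v|)$. On the event of Lemma A.1, it follows that
$$\sum_if(\pm tw_{ij})=\sum_if(u_i)+O(H_nt^4),\qquad\|w_j\|_4=\{1+o(1)\}\|a\|_4+o(t^{-2}).$$
On that event, $\tilde S_j^\pm>x$ is therefore equivalent to
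$$A>m+2(\log t)\,I(t^3\|w_j\|_4^4>1)+o(1),\qquad m=tx+\sum f(u_i),$$
where the $o(1)$ is uniform. Moreover,
$$\sum\Lambda(u_i)-m=t^2/2-tx=-x^2/2+o(1).$$

(i) Use the centered $a$. If $\sum u_i^4\le2t$, the hypotheses of Lemma A.2(b) hold, and it gives the bound $\{1+o(1)\}\bar\Phi(x)$. If $\sum u_i^4>2t$, the indicator equals one on the event of Lemma A.1. Lemma A.2(a) then gives the bound $Ct^{-2}e^{-x^2/2}=o(\bar\Phi(x))$. Thus
$$P(\tilde S_j^\pm>x)\le\{1+o(1)\}\bar\Phi(x)\tag{A.12}$$
uniformly over all laws. The size bounds follow as in Theorem 2.4.

(ii) Use the uncentered $a$. Since $\lambda_n=O(1)$, the probability that some $|\xi_{ij}|$ in the column exceeds $Lb_n$ is asymptotically at most $CL^{-\nu}$. For fixed $L$, (A.6) shows that the sum of $(\xi_{ij}/b_n)^4$ over the other entries has bounded mean. Hence $\sum_i(\xi_{ij}/b_n)^4=O_p(1)$.

Chebyshev's inequality gives $\sum_i\min(\xi_{ij}^2/b_n^2,1)=t^2\{1+o_p(1)\}$. It follows that $\sum u_i^4=O_p(1)$. By symmetry, $\sum u_i^3=O_p(1)$ and $\sum u_i=O_p(t)$. Therefore
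$$\mu-m=t(t-x)+\sum\{u_if'(u_i)-f(u_i)\}=O(\log t)+O\Big(\Big|\sum u_i^3\Big|+\sum u_i^4\Big)=o_p(t).$$

So there is a set of multisets $\{u_i\}$, of probability tending to one, on which $\sum u_i^4\le t/2$ and Lemma A.2(b) applies uniformly with $\mu-m=o(t)$. On this set, the indicator vanishes whenever the event of Lemma A.1 holds. This gives the lower bound matching (A.12).

The events $\tilde S_j^+>x$ and $\tilde S_j^->x$ are disjoint for large $n$, because $\Lambda\ge0$ implies $\tilde S_j^++\tilde S_j^-\le t$. The Gumbel limit now follows from (A.1) and independence of the columns. Finally, Lemma A.6 with $\mathcal D_j=\{\max_\pm\tilde S_j^\pm>x\}$ gives asymptotic independence from $T_{\rm SUM}$, so the combined statistic has a standard Cauchy limit. ∎
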